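\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\giv}{\,\|\,}

\title{A sharp crossover threshold for longitudinal front-door bounds with a confounded mediator observed in repeated episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The longitudinal front-door criterion requires that the unmeasured confounder not affect the mediator. We study what can be learned when it does. We assume complete mediation, a bounded outcome, and repeated episodes in which the mediator follows the same subject-specific mechanism, with a density between known positive bounds. The outcome is recorded in one episode, and the other episodes have exposure paths fixed at their start. The confounder is otherwise unrestricted, and the exposures in the outcome episode may react in any way to it and to all earlier data. Suppose the mediator depends on its own past within the episode and on the last $r+1$ binary exposures, and let $K=2^{r+1}$. We observe $R$ earlier episodes at each of $K$ specified exposure paths and a fixed number $k$ of episodes after the outcome. For continuous mediators of any dimension we prove an all-or-nothing threshold. If $k\le K-2$, the worst-case length of the identified set for the intervention-specific mean stays bounded away from zero as $R\to\infty$, however the later exposures are assigned. If $k\ge K-1$, a crossover assignment makes it of order $\rho^R$ for an explicit $\rho<1$, and no assignment gives a smaller order. For finite mediators, the crossover yields a closed-form root-$n$ estimator with $R$ of order $\log n$, whereas below the threshold $R$ must grow polynomially in $n$.
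\end{abstract}

{\it Keywords:} crossover design; feedback; front-door adjustment; longitudinal data; partial identification; unmeasured confounders

\section{Introduction}

The front-door criterion of \citet{pearl} identifies a causal effect under unmeasured confounding by means of a mediator. The mediator must carry the whole effect of the exposure, and it must be unaffected by the confounder. \citet{sjolander} extended the criterion to exposures and mediators that vary over time, and \citet{breum} recently developed efficient, multiply robust estimators of the resulting functional.

The second requirement is a standard objection to the method \citep{imbens}. Consider a drug that acts only through its plasma concentration. Complete mediation is plausible, but the concentration depends on how fast the patient clears the drug, and clearance is related to prognosis. \citet{breum} raise a similar concern about antibody levels in their analysis of a peanut allergy trial. They leave open how to assess violations of the unconfounded mediator assumption, and how to confirm or falsify the identifying assumptions.

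A natural remedy is to learn each subject's mediator mechanism from that subject's history, such as earlier courses of the same drug. The difficulty is feedback. The prescriber has seen the earlier concentrations and chooses the present doses in light of them. Errors in the learned mechanism are then correlated with the exposure, in a way that may itself depend on the confounder.

We determine when this difficulty can be overcome. Our model has complete mediation, a bounded outcome, and a subject-specific mediator mechanism that is the same in every episode and has a density between known positive bounds. Exposure paths outside the outcome episode are fixed when their episode starts. Let $K$ be the number of recent exposure patterns on which the mediator can depend. For continuous mediators, our main result (Theorem \ref{thm:main}) has two parts.
\begin{itemize}
\item With at most $K-2$ episodes after the outcome, no amount of history makes the worst-case identified set shrink to a point.
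\item With $K-1$ suitably assigned episodes after the outcome, it shrinks geometrically in the length of the history. We find the exact order.
\end{itemize}
If the mediator depends only on the current exposure and its own past, then $K=2$. One later episode with every exposure reversed then suffices, whatever the number of visits and the dimension of the mediator. For finite mediators the same design gives a root-$n$ estimator, and a constraint that can falsify complete mediation even when the mediator is confounded.

The closest work on the front-door criterion is that of \citet{bai} and \citet{guo}, who allow a confounded mediator at a single time point. They obtain point identification from two proxies under completeness conditions, with one proxy independent of the exposure given the confounder. We impose no completeness condition, and every earlier episode may influence the exposure. In exchange we need a stable mechanism, and we obtain bounds.

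Our model also has roots in panel data analysis. \citet{blackwell} remove time-constant confounding with a single outcome by fitting fixed effects in a propensity score, under a mixing condition and with the number of periods proportional to the sample size. Bounds that shrink exponentially in the number of periods appear in \citet{cfhn}, and Chebyshev approximation is used for the fixed effects logit model by \citet{davezies}. \citet{bdg23} show that unrestricted feedback can destroy point identification, and \citet{bdg25} characterize the moment conditions that survive it. Our crossover identity is robust to feedback for the same reason as their moments.

Measuring the mediator under the opposite exposure after the outcome is the idea behind closeout placebo vaccination \citep{follmann}, and is related to the crossover designs of \citet{imai}. Those designs randomize the first exposure and use the second period to recover individual counterfactuals. Here the first exposure is confounded, and the later mediator is a fresh draw from the same mechanism. To our knowledge, the use of a crossover to neutralize feedback from earlier data, and the threshold that governs it, are new.

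Section \ref{sec:prelim} defines the model, and Section \ref{sec:rep} derives the crossover representation. Section \ref{sec:threshold} states the threshold theorem. Sections \ref{sec:est} and \ref{sec:test} treat estimation and testable constraints, and Section \ref{sec:dis} discusses limitations. Proofs are in the Supplementary Materials.

\section{Preliminaries}\label{sec:prelim}

\subsection{Set-up and notation}

An \emph{episode} is a sequence $(A_0,M_0,\dots,A_T,M_T)$, with $A_t\in\{0,1\}$ and $M_t$ in a Borel set $\cM\subseteq\mathbb{R}^p$. Overbars denote histories within an episode. Each subject has some earlier episodes, then an \emph{index episode} followed by an outcome $Y\in[0,1]$, and then some later episodes. We write $A=\bar A_T$ and $M=\bar M_T$ for the paths of the index episode.

Let $U$ be a confounder with values in an arbitrary standard Borel space. It is unobserved, apart from baseline covariates $W$ that we regard as a function of $U$. Let $V$ denote everything recorded before the index episode.

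Fix a probability measure $\mu$ on $\cM$ and put $\bar\mu=\mu^{\otimes(T+1)}$. We call the mediator \emph{continuous} if $\mu$ has no atoms. We call it \emph{finite} if $2\le|\cM|<\infty$ and $\mu$ is uniform. All conditional densities are taken to be jointly measurable.

\subsection{The front-door model with a confounded mediator}

Fix $r\in\{0,\dots,T\}$, and let $a_{t-r:t}=(a_{t-r},\dots,a_t)$, omitting negative indices.

\begin{assumption}[Stable mediator mechanism]\label{a:stable}
In every episode, given $U$ and everything recorded before $M_t$, the mediator $M_t$ has $\mu$-density $g_{U,t}(\cdot\mid A_{t-r:t},\bar M_{t-1})$. The arguments refer to the current episode, and the functions $g_{U,t}$ are the same in all episodes.
\end{assumption}

Dependence on $U$, on $t$ and on past mediators is unrestricted. The choice $r=T$ also leaves dependence on past exposures unrestricted, as in \citet{breum}. The assumption excludes carry-over between episodes and any direct effect of $Y$ on later mediators. The density of the mediator path under a fixed exposure path $a'$ is
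\[
g_U(m\giv a')=\prod_{t=0}^T g_{U,t}(m_t\mid a'_{t-r:t},\bar m_{t-1}).
\]

\begin{assumption}[Complete mediation]\label{a:med}
The conditional law of $Y$ given $(U,V,A,M)$ depends only on $(U,M)$. We denote it by $F_U(\cdot\mid M)$ and its mean by $Q_U(M)$.
\end{assumption}

\begin{assumption}[Mediator overlap]\label{a:pos}
There are known constants $0<g_-<1<g_+<\infty$ such that $g_-\le g_U(m\giv a')\le g_+$ for all $m$ and $a'$.
\end{assumption}

Nothing is assumed about the index exposures. Each $A_t$ may depend in any way on $(U,V,\bar A_{t-1},\bar M_{t-1})$. A \emph{model} is a choice of the law of $U$ and of the exposure, mediator and outcome mechanisms satisfying Assumptions \ref{a:stable}--\ref{a:pos}.

We read the mechanisms causally, so that intervening on exposures leaves the others unchanged. The mean outcome when the index exposures are set to a given path $a$ is then
\begin{equation}\label{eq:target}
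\Psi=\E\{Y(a)\}=\E\int Q_U(m)\,g_U(m\giv a)\dd\bar\mu(m).
\end{equation}
The usual longitudinal front-door model is the case in which $g_U$ depends on $U$ only through $W$.

\subsection{Designs and identified sets}

Let $\oplus$ denote coordinatewise addition modulo 2, and define
\[
\cS=\{s\in\{0,1\}^{T+1}: s_t=s_{t+r+1}\text{ whenever }t+r+1\le T\},\qquad K=|\cS|=2^{r+1}.
\]
Write $\cS'=\cS\setminus\{0\}$. The earlier episodes consist of $R\ge0$ episodes at each exposure path $a\oplus s$, $s\in\cS$. Their mediator paths are denoted by $M^{s,1},\dots,M^{s,R}$. For $r=0$ the exposure paths are $a$ and its opposite, and for $r=T$ they are all paths. The same earlier episodes serve the regimes ``always exposed'' and ``never exposed''.

A \emph{$k$-episode rule} assigns the exposure path of each of $k$ later episodes at its start. It may be randomized, and it may use everything recorded so far, including $Y$. Define
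\[
\omega(R,k)=\inf_{k\text{-episode rules}}\ \sup\,|\Psi-\Psi'|,
\]
where the supremum is over pairs of models that give the same law of the recorded data under the rule. Thus $\omega(R,k)$ is the worst-case length of the identified set under the best rule.

\section{A crossover representation}\label{sec:rep}

If $g_U$ were known, we could weight $Y$ by $g_U(M\giv a)/g_U(M\giv A)$. Earlier episodes can supply nearly unbiased estimates of this ratio at each fixed value of $A$. They need not remain so at the realized $A$, which may have been chosen after those episodes were seen. We therefore first remove $A$ from the weight that has to be estimated.

\subsection{The crossover identity}

The \emph{crossover rule} assigns $K-1$ later episodes, one at each path $A\oplus s$ with $s\in\cS'$. Let $\tilde M^s$ be their mediator paths.

\begin{lemma}\label{lem:cancel}
The product $G_U(m)=\prod_{s\in\cS}g_U(m\giv a'\oplus s)$ does not depend on $a'$.
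\end{lemma}
\begin{proof}
Fix $t$. As $s$ ranges over $\cS$, the string $s_{t-r:t}$ takes each possible value equally often. So does $(a'\oplus s)_{t-r:t}$. The product of the factors belonging to visit $t$ is therefore free of $a'$.
\end{proof}

For a finite mediator, write $p_U=g_U/|\cM|^{T+1}$ for the path probabilities, and let
\[
\Delta=\one(\tilde M^s=M\text{ for all }s\in\cS').
\]
For a general mediator, fix refining finite partitions of $\cM^{T+1}$, indexed by $J$, that generate its Borel sets. Let $\kappa_J(m,m')=1/\bar\mu(D)$ if $m$ and $m'$ lie in a common cell $D$ of positive measure, and let $\kappa_J(m,m')=0$ otherwise. Put $\Delta_J=\prod_{s\in\cS'}\kappa_J(M,\tilde M^s)$.

\begin{theorem}[Crossover identity]\label{thm:cross}
Suppose Assumptions \ref{a:stable}--\ref{a:pos} hold and the crossover rule is used.
\begin{itemize}
\item[(i)] For a finite mediator,
\[
\Pr(\Delta=1,\,M=m,\,Y\in\mathrm{d}y\mid U,V)=F_U(\mathrm{d}y\mid m)\prod_{s\in\cS}p_U(m\giv a\oplus s).
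\]
\item[(ii)] For any mediator there are numbers $e_J\to0$, depending on the model, such that
\[
\Big|\E\{Y\Delta_Jf(V,M)\}-\E\int\E\{f(V,m)\mid U\}\,Q_U(m)G_U(m)\dd\bar\mu(m)\Big|\le b\,e_J
\]
whenever $\E\{|f(V,m)|\mid U\}\le b$ almost surely for almost every $m$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{s:cross}.
\end{proof}

The exposure mechanism has disappeared from the right-hand side of (i). Given $U$, the triple $(\Delta,\Delta M,\Delta Y)$ is independent of the earlier record, however strongly that record drives the exposures. The event $\Delta=1$ is an observable analogue of the principal stratum in which exposure does not change the mediator \citep{frangakis}.

\subsection{An approximating functional}

To pass from $G_U(m)$ to the density in \eqref{eq:target}, we must divide by $g_U(m\giv a\oplus s)$ for each $s\in\cS'$. These factors do not involve $A$. Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and put
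\[
\rho=\frac{\sqrt{g_+}-\sqrt{g_-}}{\sqrt{g_+}+\sqrt{g_-}},\qquad
\iota(z)=\frac{g_++g_--2z}{g_+-g_-}.
\]
We approximate $1/z$ by the polynomial
\[
q(z)=\sum_{j=0}^Rq_jz^j=\frac1z\Big\{1-\frac{\mathsf T_{R+1}(\iota(z))}{\mathsf T_{R+1}(\iota(0))}\Big\},
\]
and define
\[
f_J(V,m)=\prod_{s\in\cS'}\ \sum_{j=0}^Rq_j\prod_{i=1}^j\kappa_J(m,M^{s,i}).
\]

\begin{theorem}[Approximate identification]\label{thm:approx}
Under Assumptions \ref{a:stable}--\ref{a:pos} and the crossover rule, the observed-data functional $\Psi_R=\lim_{J\to\infty}\E\{Y\Delta_Jf_J(V,M)\}$ exists, and
\[
|\Psi_R-\Psi|\le(1+2\rho^{R+1})^{K-1}-1 .
\]
\end{theorem}
\begin{proof}
See Section \ref{s:cross}.
\end{proof}

For example, take one visit and a binary mediator whose subject-specific probabilities lie in $[0.2,0.8]$. Then $K=2$ and $\rho=1/3$. With $R=4$ and one later episode, the error is below $0.01$ for every confounder and every form of feedback.

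The investigator need not assign the extra episodes. Theorems \ref{thm:cross} and \ref{thm:approx} also hold if the subject chooses each extra path at the start of its episode, using $U$ and the past in any way. Observation must then continue until each required path has occurred the required number of times, and this must happen almost surely. One uses the first such occurrences (Section \ref{s:cross}).

\section{The identification threshold}\label{sec:threshold}

The next theorem shows that neither the number of crossover episodes nor the rate $\rho^R$ can be improved.

\begin{theorem}[Threshold]\label{thm:main}
Consider the class of models satisfying Assumptions \ref{a:stable}--\ref{a:pos}, and fix $k\ge0$. There are constants $c,C>0$, not depending on $R$, such that the following hold for all $R\ge0$.
\begin{itemize}
\item[(i)] If the mediator is continuous and $k\le K-2$, then $\omega(R,k)\ge c$.
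\item[(ii)] If the mediator is continuous and $k\ge K-1$, then $c\rho^R\le\omega(R,k)\le C\rho^R$.
\item[(iii)] If $\mu$ is any measure other than a point mass, then $\omega(R,k)\le C\rho^R$ for $k\ge K-1$, and $\omega(R,k)\ge c(R+1)^{-(k+1)/2}$ for $k\le K-2$.
\end{itemize}
The crossover rule attains the upper bounds. The lower bounds remain true if every index exposure path is required to have conditional probability at least $2^{-(T+1)}/3$ given $(U,V)$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:approx}, since models with the same observed law have the same $\Psi_R$. The lower bounds are proved in Sections \ref{s:pair}--\ref{s:poly}.
\end{proof}

The threshold comes from counting exposure patterns. The index episode and $k$ later episodes display at most $k+1$ of the $K$ patterns that can govern the last mediator. The cancellation in Lemma \ref{lem:cancel} uses all $K$. Part (i) shows that, when one is missing, no other use of the data can make up for it.

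Part (i) may seem to conflict with the fact that a long history reveals a subject's mechanism. It is a worst-case statement, and the least favourable densities become rougher as $R$ grows. They place extra mass on many small random sets. No history of the given length provides substantial evidence against those sets being sparser than they are. Subjects with sparser sets can then react to their histories in a way that exactly conceals a change in $\Psi$. Part (ii) shows that the crossover defeats this concealment without any smoothness assumption.

\section{Estimation}\label{sec:est}

In this section the mediator is finite. We observe $n$ independent and identically distributed subjects, and $\mathbb P_n$ denotes their empirical average.

\subsection{Proposed estimator}

Let $N_s(m)=\sum_{i=1}^R\one(M^{s,i}=m)$. Under the crossover rule, define
\[
\hat\psi_n=\mathbb P_n\phi_R,\qquad \phi_R=\Delta Y\prod_{s\in\cS'}\frac{R+1}{1+N_s(M)} .
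\]
No nuisance function is fitted. The estimator replaces $q$ by a nonnegative approximation to the reciprocal whose moments remain bounded as $R$ grows. It rests on a classical formula for negative moments of the binomial distribution \citep{chao}.

\subsection{Large sample properties}

Let $\eta=g_-/|\cM|^{T+1}$ and $\phi_\infty=\Delta Y/\prod_{s\in\cS'}p_U(M\giv a\oplus s)$.

\begin{theorem}[Asymptotic linearity]\label{thm:est}
Suppose the mediator is finite, Assumptions \ref{a:stable}--\ref{a:pos} hold, and the crossover rule is used. Uniformly over models and over $R$,
\[
\{\E(\hat\psi_n-\Psi)^2\}^{1/2}\le Cn^{-1/2}+(K-1)(1-\eta)^{R+1}.
\]
Suppose also that the law of $U$ and the mediator and outcome mechanisms are fixed, and that $R=R_n$ satisfies $\sqrt n(1-\eta)^{R_n}\to0$. Then, for any sequence of exposure mechanisms,
\[
\sqrt n(\hat\psi_n-\Psi)=\sqrt n\,\mathbb P_n(\phi_\infty-\Psi)+o_p(1)\ \rightsquigarrow\ N(0,\sigma^2).
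\]
The variance $\sigma^2=\operatorname{var}(\phi_\infty)$ does not depend on the exposure mechanism, and the sample variance of $\phi_R$ estimates it consistently.
\end{theorem}
\begin{proof}
See Section \ref{s:est}.
\end{proof}

Wald intervals are thus asymptotically valid when $\sigma>0$. No positivity condition on the index exposures is needed. In the other direction, every estimator has worst-case root mean squared error at least $\omega(R,k)/2$. Theorem \ref{thm:main}(iii) therefore gives the following comparison.

\begin{corollary}
For a finite mediator under Assumptions \ref{a:stable}--\ref{a:pos}, worst-case root mean squared error $O(n^{-1/2})$ is attainable with $k=K-1$ and $R=O(\log n)$. For $k\le K-2$ it requires $R+1\ge c\,n^{1/(k+1)}$ for some $c>0$, whatever the rule and the estimator.
\end{corollary}

\section{Testable constraints}\label{sec:test}

\citet{bhattacharya} test the two front-door requirements jointly, through a Verma constraint involving an auxiliary variable. Repeated episodes allow them to be examined separately.

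\begin{theorem}[Constraints]\label{thm:test}
Suppose Assumptions \ref{a:stable} and \ref{a:pos} hold.
\begin{itemize}
\item[(i)] Let $R\ge2$. Up to null sets, the mechanisms $g_{U,t}$ depend on $U$ only through $W$ if and only if $M^{s,1}$ and $M^{s,2}$ are independent given $W$ for every $s\in\cS$.
\item[(ii)] Let the mediator be finite and use the crossover rule. Let $Z$ be a component of $V$ that is independent of $U$, such as a randomized trial arm. Then Assumption \ref{a:med} implies that $Z$ is independent of $(\Delta,\Delta M,\Delta Y)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{s:test}.
\end{proof}

Part (i) is the familiar variance identity for conditionally independent replicates. Given stability, it confirms or falsifies the unconfounded mediator assumption without faithfulness.

Part (ii) is an equality constraint that allows a confounded mediator. It complements the inequality constraints of \citet{kwon}, which need no replicates. To see what it detects, take $T=0$ and a binary $Z$, and let the conditional outcome mean be $Q_U(A,M)$. The calculation behind Theorem \ref{thm:cross} shows that $\E(\Delta Y\mid Z=1)-\E(\Delta Y\mid Z=0)$ equals
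\[
\E\Big[\{\pi_U(1)-\pi_U(0)\}\sum_m p_U(m\giv0)\,p_U(m\giv1)\{Q_U(1,m)-Q_U(0,m)\}\Big],
\]
where $\pi_U(z)=\Pr(A=1\mid U,Z=z)$. This is a weighted sum of controlled direct effects.

\section{Concluding remarks}\label{sec:dis}

Under Assumptions \ref{a:stable}--\ref{a:pos}, a subject's history can stand in for the unconfounded mediator assumption, up to a geometrically small error, exactly when $2^{r+1}-1$ or more later episodes are available. For continuous mediators, one episode fewer leaves a worst-case error that no history removes.

The results have several limitations. Stability across episodes is a substantive assumption. It suits repeated drug courses separated by washout periods better than processes with lasting memory, such as an immune response. Subjects must remain observable after the outcome. Feedback within an episode is allowed only in the index episode. The variance of $\hat\psi_n$ can be large when $T$ or $K$ is large, because the event $\Delta=1$ is then rare.

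For continuous mediators our results concern identification only. The functional $\Psi_R$ involves joint densities near a diagonal, and we give no estimation rate for it. Such rates under smoothness conditions, and efficient estimation for finite mediators, remain open.

\newpage
\centerline{\bf\LARGE Supplementary Materials}
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs}

\subsection{The crossover representation}\label{s:cross}

\begin{proof}[Proof of Theorem \ref{thm:cross}]
Given $(U,V)$, the pair $(A,M)$ has density $\pi(a'\giv m)g_U(m\giv a')$ with respect to counting measure times $\bar\mu$, where
\[
\pi(a'\giv m)=\prod_{t=0}^T\Pr(A_t=a'_t\mid U,V,\bar A_{t-1}=\bar a'_{t-1},\bar M_{t-1}=\bar m_{t-1}).
\]
Summing over $a'_T$, then over $a'_{T-1}$, and so on, gives
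\begin{equation}\label{eq:sumone}
\sum_{a'}\pi(a'\giv m)=1\quad\text{for every }m.
\end{equation}
By Assumption \ref{a:stable}, given $(U,V,A,M,Y)$ the paths $\tilde M^s$ are independent with densities $g_U(\cdot\giv A\oplus s)$. With Assumption \ref{a:med}, the probability in (i) is therefore
\[
F_U(\mathrm{d}y\mid m)\sum_{a'}\pi(a'\giv m)\prod_{s\in\cS}p_U(m\giv a'\oplus s).
\]
Lemma \ref{lem:cancel} and \eqref{eq:sumone} prove (i).

For (ii), let $g_U^J(m\giv a')=\int\kappa_J(m,m')g_U(m'\giv a')\dd\bar\mu(m')$. For almost every $m$ this cell average lies in $[g_-,g_+]$, and it tends to $g_U(m\giv a')$ by martingale convergence. Put
\[
G_U^J(m,a')=g_U(m\giv a')\prod_{s\in\cS'}g_U^J(m\giv a'\oplus s),\qquad
e_J=\E\int\max_{a'}|G_U^J(m,a')-G_U(m)|\dd\bar\mu(m).
\]
Lemma \ref{lem:cancel} and bounded convergence give $e_J\to0$. The same factorization as above gives
\[
\E\{Y\Delta_Jf(V,M)\}=\E\int f(V,m)Q_U(m)\sum_{a'}\pi(a'\giv m)G_U^J(m,a')\dd\bar\mu(m).
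\]
By \eqref{eq:sumone}, the inner sum differs from $G_U(m)$ by at most $\max_{a'}|G_U^J(m,a')-G_U(m)|$. This bound does not involve $V$, so conditioning on $U$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Given $U$, the $M^{s,i}$ are independent with densities $g_U(\cdot\giv a\oplus s)$. Hence
\[
\E\{f_J(V,m)\mid U\}=\prod_{s\in\cS'}q\{g_U^J(m\giv a\oplus s)\},\qquad
\E\{|f_J(V,m)|\mid U\}\le\Big(\sum_j|q_j|g_+^j\Big)^{K-1}.
\]
The last bound is free of $J$. Write $z_s=g_U(m\giv a\oplus s)$. Theorem \ref{thm:cross}(ii) and bounded convergence show that the limit exists and that
\[
\Psi_R=\E\int Q_U(m)g_U(m\giv a)\prod_{s\in\cS'}z_sq(z_s)\dd\bar\mu(m).
\]
The map $\iota$ sends $[g_-,g_+]$ onto $[-1,1]$, and $\iota(0)=(\rho+\rho^{-1})/2$. Thus
\begin{equation}\label{eq:cheb}
\mathsf T_D(\iota(0))=(\rho^D+\rho^{-D})/2,
\end{equation}
and $|zq(z)-1|\le2\rho^{R+1}$ on $[g_-,g_+]$. The product over $\cS'$ is therefore within $(1+2\rho^{R+1})^{K-1}-1$ of one. Since $0\le Q_U\le1$ and $g_U(\cdot\giv a)$ is a density, the claim follows.
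\end{proof}

\paragraph{Self-selected paths.}
The two proofs use the extra episodes only through the conditional laws just stated. These laws are unchanged when we take first occurrences of self-selected paths. To see this, attach a bounded test function to each required occurrence. After each episode, form the product of these functions, replacing each one not yet observed by its mean under the corresponding $g_U$. Each path is chosen before its mediators are drawn, so Assumption \ref{a:stable} makes this product a bounded martingale. It is eventually equal to the fully observed product, whose conditional mean is therefore the product of the means. Apply this given $U$ for the earlier episodes, and given $(U,V,A,M,Y)$ for the later ones.

\subsection{Constructing indistinguishable models}\label{s:pair}

All three lower bounds use the following submodel, with $W$ constant. The mediators $M_0,\dots,M_{T-1}$ have density one. The last mediator has a subject-specific density $\theta_x$ with values in $[g_-,g_+]$, where $x\in\{0,1\}^{r+1}$ is the pattern of the last $r+1$ exposures. Let $x^*=a_{T-r:T}$. Each of the $K$ patterns occurs in exactly $R$ earlier episodes.

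Let $\tau$ range over a finite set of types, with probabilities $\lambda(\tau)>0$. Given $\tau$, draw the densities $(\theta_x)_x$ and a Borel set $B\subseteq\cM$ from a finitely supported law, with expectation $\E_\tau$.

Let $h$ and $h'$ list the last mediators of the earlier and the later episodes. We allow each entry to carry an unrecorded label, generated together with it and independently across episodes given the subject's mechanism and paths. Write $L(h)$ and $L(h')$ for their densities at fixed exposure paths.

\begin{lemma}\label{lem:pair}
Suppose measurable functions $\alpha_x(\tau,h)$ satisfy the following conditions.
\begin{itemize}
\item[(a)] $|\alpha_x(\tau,h)|\le\lambda(\tau)/(2K)$.
\item[(b)] $\alpha(\tau)=\sum_x\alpha_x(\tau,h)$ does not depend on $h$.
\item[(c)] For all $x$, $h$, $h'$, all $m\in\cM$ and all choices of the $k$ later paths,
\[
\sum_\tau\alpha_x(\tau,h)\,\E_\tau\{L(h)\,\theta_x(m)\one_B(m)\,L(h')\}=0 .
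\]
\end{itemize}
Then $\omega(R,k)\ge\big|\sum_\tau\alpha(\tau)\,\E_\tau\int_B\theta_{x^*}\dd\mu\big|$. This remains true under the exposure positivity restriction in Theorem \ref{thm:main}.
\end{lemma}

\begin{proof}
Introduce a sign $\zeta\in\{-1,1\}$ and give $(\tau,\zeta)$ probability $\{\lambda(\tau)+\zeta\alpha(\tau)\}/2$. Draw the mechanism and $B$ given $\tau$, independently of $\zeta$. Let $U$ comprise all these variables. At the start of the index episode, choose its last pattern $X$ with
\[
\Pr(X=x\mid U,h)=\frac{\lambda(\tau)/K+\zeta\alpha_x(\tau,h)}{\lambda(\tau)+\zeta\alpha(\tau)},
\]
and choose the other $T-r$ exposures by fair coins. By (a) and (b), these probabilities sum to one and are at least $1/(3K)$. Each index path thus has probability at least $2^{-(T+1)}/3$.

If $h$ contains labels, average these probabilities over the labels given $(U,V)$. The result is an admissible exposure mechanism with the same positivity bound. It gives the same joint law of $U$ and the recorded data, because earlier labels affect later variables only through $X$.

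Define two models by letting $Y$ be Bernoulli with mean $\{1\pm\zeta\one_B(M_T)\}/2$. Both satisfy Assumptions \ref{a:stable}--\ref{a:pos}. We have
\[
\sum_\zeta\zeta\Pr(\tau,\zeta)\Pr(X=x\mid\tau,\zeta,h)=\alpha_x(\tau,h).
\]
At any labelled data point, the difference of the two densities is therefore, up to sign, the sum in (c) multiplied by factors free of $U$. These factors are the coin probabilities and the assignment probabilities of the rule. So the two models have the same observed law under every rule. By \eqref{eq:target}, their values of $\Psi$ differ by $\E(\zeta\int_B\theta_{x^*}\dd\mu)$, which is the stated sum.
\end{proof}

\subsection{Continuous mediators below the threshold}\label{s:const}

We prove Theorem \ref{thm:main}(i). Random subsets whose size is visible only through coincidences are a standard device in distribution testing; see \citet{paninski}. Here they are combined with feedback to obtain exact equality of the observed laws.

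\paragraph{Step 1: types.}
Let $\tau=(v,i)$ be uniform on $\{2,\dots,k+4\}\times\{1,2\}$. Choose distinct numbers $\beta_x>0$ with $1-\beta_x\ge g_-$ and $1+(k+4)\beta_x\le g_+$. Since $\mu$ is atomless, we can split $\cM$ into $J$ blocks of equal measure, where $J$ is a large multiple of $(k+4)!$.

Given $\tau$, let $(B_1,B_2)$ be a uniformly random pair of disjoint unions of $J/v$ blocks each, and let $B=B_i$. Under pattern $x$, draw the last mediator as follows. With probability $1-\beta_x$, give it label $0$ and draw it from $\mu$. With probability $\beta_xj/3$, for $j=1,2$, give it label $j$ and draw it from $\mu$ conditioned on $B_j$. Its density is
\[
\theta_x=1-\beta_x+\beta_xv(\one_{B_1}+2\cdot\one_{B_2})/3\in[g_-,g_+].
\]
On $B_i$ this density equals
\[
t_{x,i}(v)=1-\beta_x+\beta_xiv/3 .
\]

\paragraph{Step 2: likelihood of a labelled record.}
Consider a labelled record with $\ell$ nonzero labels, in which the draws with label $j$ occupy $d_j$ distinct blocks. Put $d=d_1+d_2\le\ell$. If a block carries both labels $1$ and $2$, the record has density zero for all types and can be ignored. Otherwise its density, averaged over $(B_1,B_2)$, is a product of label probabilities, which is free of $\tau$, multiplied by
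\[
L_v=v^{\ell}\,\frac{(J/v)_{d_1}(J/v)_{d_2}}{(J)_d}.
\]
Here $(y)_d=y(y-1)\cdots(y-d+1)$.

As $J\to\infty$, $L_v\to v^{\ell-d}$, which is nondecreasing in $v$. For given $R$ there are only finitely many triples $(\ell,d_1,d_2)$. We can therefore fix $J>(k+4)(KR+k+1)$ so large that
\begin{equation}\label{eq:ratio}
0<L_2(h)/L_v(h)\le2\quad\text{for all }h\text{ and }v .
\end{equation}
This is the only choice in the construction that depends on $R$.

\paragraph{Step 3: the index and later episodes.}
Suppose $h'$ adds $\ell'\le k$ nonzero labels and $d'_j$ new blocks with label $j$. Put $d'=d_1'+d_2'\le\ell'$. Then
\[
\frac{L_v(h,h')}{L_v(h)}=v^{\ell'}\,\frac{(J/v-d_1)_{d'_1}(J/v-d_2)_{d'_2}}{(J-d)_{d'}}
\]
is a polynomial in $v$ of degree at most $k$, and it does not depend on $i$.

Let $\chi_i(v)$ be the conditional probability that a fixed point $m$ lies in $B_i$, given $v$ and the labelled records $(h,h')$. If the block of $m$ already carries a label $j\in\{1,2\}$, then $v\chi_i(v)=v\one(i=j)$. Otherwise
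\[
v\chi_i(v)=\frac{J-v(d_i+d_i')}{J-d-d'} .
\]
In both cases $v\chi_i(v)$ is a polynomial of degree at most one whose value at zero does not depend on $i$. Consequently
\begin{equation}\label{eq:form}
\E_\tau\{L(h)\theta_x(m)\one_B(m)L(h')\}=\gamma\,\frac{L_v(h)}{v}\,t_{x,i}(v)P_i(v),
\end{equation}
where $\gamma$ is free of $\tau$, and $P_1,P_2$ are polynomials of degree at most $k+1$ with $P_1(0)=P_2(0)$.

\paragraph{Step 4: linear algebra.}
Since $v$ takes $k+3$ values, real functions of $\tau=(v,i)$ correspond bijectively to pairs of polynomials of degree at most $k+2$. Give this space the Euclidean inner product $\sum_\tau$, and define the subspaces
\[
\mathcal V_x=\{(t_{x,1}P_1,\ t_{x,2}P_2):\ \deg P_i\le k+1,\ P_1(0)=P_2(0)\}.
\]
Let $\Gamma_i=\prod_xt_{x,i}$, and suppose $(H_1,H_2)\in\bigcap_x\mathcal V_x$. For fixed $i$, the $K$ linear factors $t_{x,i}$ have distinct roots, so $\Gamma_i$ divides $H_i$. Because $K\ge k+2$, we get $H_i=\gamma_i\Gamma_i$ for constants $\gamma_i$. Since $t_{x,1}(0)=t_{x,2}(0)\ne0$, we have $H_1(0)=H_2(0)$ and $\Gamma_1(0)=\Gamma_2(0)\neq0$. Hence $\gamma_1=\gamma_2$.

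It follows that
\[
\nu(v,i)=\one(v=2)\,\frac{(-1)^i}{\Gamma_i(2)}
\]
is orthogonal to $\bigcap_x\mathcal V_x$. In finite dimensions $(\bigcap_x\mathcal V_x)^\perp=\sum_x\mathcal V_x^\perp$. We may therefore fix a decomposition $\nu=\sum_x\nu_x$ with $\nu_x\perp\mathcal V_x$. It depends on neither $R$ nor $J$.

\paragraph{Step 5: conclusion.}
Put
\[
\alpha_x(\tau,h)=\eps\,v\,\nu_x(v,i)\,\frac{L_2(h)}{L_v(h)} .
\]
By \eqref{eq:ratio}, condition (a) of Lemma \ref{lem:pair} holds for some $\eps>0$ that does not depend on $R$. Since $\nu$ is supported on $v=2$, we have $\sum_x\alpha_x(\tau,h)=2\eps\nu(\tau)$, which gives (b). By \eqref{eq:form}, the sum in (c) is
\[
\eps\gamma L_2(h)\sum_{v,i}\nu_x(v,i)\,t_{x,i}(v)P_i(v)=0 .
\]
Finally, $\int_{B_i}\theta_{x^*}\dd\mu=t_{x^*,i}(v)/v$. The lemma gives
\[
\omega(R,k)\ge\eps\,\Big|\prod_{x\ne x^*}t_{x,2}(2)^{-1}-\prod_{x\ne x^*}t_{x,1}(2)^{-1}\Big| .
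\]
The right-hand side is free of $R$. It is positive because $t_{x,2}(2)>t_{x,1}(2)>0$ for every $x$, and $K\ge2$. \qed

\subsection{Optimality of the geometric rate}\label{s:exp}

We prove the lower bound in Theorem \ref{thm:main}(ii) by moment matching at Chebyshev nodes, a standard technique; see \citet{wu}. Choose a set $B$ with
\[
0<b=\mu(B)\le\frac{\min(1-g_-,\,g_+-1)}{g_+-g_-},
\]
and choose a pattern $x_0\ne x^*$. For $z\in[g_-,g_+]$, let $\theta_{x_0}$ equal $z$ on $B$ and $(1-bz)/(1-b)$ elsewhere. The bound on $b$ keeps this density in $[g_-,g_+]$. Let $\theta_x=1$ for all other patterns.

Put $D=R+k+1$. The types are the values $z_0<\dots<z_D$ with $\iota(z_j)=\cos(j\pi/D)$. The Lagrange weights $w_j=\prod_{l\ne j}z_l/(z_l-z_j)$ satisfy $\sum_jw_jP(z_j)=P(0)$ whenever $\deg P\le D$. The sign of $w_j$ is $(-1)^j=\mathsf T_D(\iota(z_j))$. By \eqref{eq:cheb},
\[
\Lambda=\sum_j|w_j|=\mathsf T_D(\iota(0))\le\rho^{-D}.
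\]

Take $\lambda(z_j)=|w_j|/\Lambda$, $\alpha_{x_0}(z_j,h)=w_j/(2K\Lambda)$, and $\alpha_x=0$ for $x\ne x_0$. Conditions (a) and (b) of Lemma \ref{lem:pair} are immediate. At most $R+k$ extra episodes have pattern $x_0$. So for $m\in B$, the product $L(h)\theta_{x_0}(m)L(h')$ is a polynomial in $z$ of degree at most $D$ that vanishes at zero. This gives (c). Since $\sum_jw_j=1$ and $\theta_{x^*}=1$,
\[
\omega(R,k)\ge\frac{b}{2K\Lambda}\ge\frac{b}{2K}\,\rho^{R+k+1}.
\]
This is the required bound. \qed

\subsection{General mediators below the threshold}\label{s:poly}

We prove the lower bound in Theorem \ref{thm:main}(iii). Fix $B$ with $0<b=\mu(B)<1$, and let $u=\one_B-\{b/(1-b)\}\one_{B^c}$. Choose distinct $\beta_x\in(0,1]$ and put $\delta=\delta_0/\sqrt{R+1}$. The types are $\xi=j\delta$ for $|j|\le k+1$, with $\lambda$ uniform, and
\[
\theta_x=1+\beta_x\xi u .
\]
Take $\delta_0>0$ small enough that all these densities lie in $[g_-,g_+]\cap[1/2,3/2]$.

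Write $L_\xi(h)=\prod_{l=1}^{KR}(1+\xi y_l)$, where the $y_l$ are bounded functions of $h$. Let $\sigma(h)\in\{-1,1\}$ be the sign of $\sum_ly_l$, taken as $1$ at zero. Put $\xi_j=\sigma(h)j\delta$ for $j=0,\dots,k+1$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
\begin{equation}\label{eq:lik}
L_{\xi_j}(h)\ge\exp\Big(-\xi_j^2\sum_ly_l^2\Big)\ge c_1>0,
\end{equation}
uniformly in $h$ and $R$.

As $K\ge k+2$, we can choose a set $\mathcal X$ of $k+2$ patterns. Partial fractions give
\begin{equation}\label{eq:pf}
\frac{\prod_{j=1}^{k+1}(\xi-\xi_j)}{\prod_{x\in\mathcal X}(1+\beta_x\xi)}=\sum_{x\in\mathcal X}\frac{\gamma_x}{1+\beta_x\xi}.
\end{equation}
The poles are fixed and the $\xi_j$ are bounded, so the $\gamma_x$ are bounded uniformly in $h$ and $R$. Let $w_j=\prod_{l\ne j}(\xi_j-\xi_l)^{-1}$ be the divided difference weights. They satisfy $|w_j|\le\delta^{-(k+1)}$ and annihilate all polynomials of degree at most $k$. Define
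\[
\alpha_x(\xi_j,h)=\frac{\eps\,\delta^{k+1}\gamma_xw_j}{(1+\beta_x\xi_j)L_{\xi_j}(h)}\qquad(x\in\mathcal X),
\]
and set all other values to zero.

By \eqref{eq:lik}, condition (a) holds for some $\eps>0$ free of $R$. By \eqref{eq:pf} and $L_0=1$, we have $\sum_x\alpha_x(\xi,h)=\eps\delta^{k+1}\one(\xi=0)$, which gives (b). For $m\in B$ and $x\in\mathcal X$, the sum in (c) is $\eps\delta^{k+1}\gamma_x\sum_jw_jL_{\xi_j}(h')$. This vanishes because $L_\xi(h')$ has degree at most $k$ in $\xi$. In all other cases (c) is trivial. Lemma \ref{lem:pair} gives $\omega(R,k)\ge\eps b\,\delta^{k+1}$. \qed

\subsection{Large sample properties}\label{s:est}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Let $N$ be binomial with parameters $R$ and $p$. Shifting the index in the binomial sum gives
\[
\E\frac{R+1}{N+1}=\frac{1-(1-p)^{R+1}}{p},\qquad
\E\prod_{j=1}^4\frac{R+j}{N+j}\le p^{-4}.
\]
Since $N+j\le j(N+1)$, the fourth moment of $(R+1)/(N+1)$ is at most $24p^{-4}$.

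Write $p_s=p_U(m\giv a\oplus s)\ge\eta$, and let
\[
H_R(m)=\prod_{s\in\cS'}\frac{R+1}{1+N_s(m)},\qquad H_\infty(m)=\prod_{s\in\cS'}p_s^{-1}.
\]
Given $U$, the $N_s(m)$ are independent binomials. Thus $H_R(m)$ is bounded in $L^4$, uniformly over $R$ and over models. By Theorem \ref{thm:cross}(i), $\E\phi_\infty=\Psi$ and
\[
\E\phi_R=\E\sum_mQ_U(m)p_U(m\giv a)\prod_{s\in\cS'}\{1-(1-p_s)^{R+1}\}.
\]
It follows that $0\le\Psi-\E\phi_R\le(K-1)(1-\eta)^{R+1}$. Also $\E\phi_R^2\le\sum_m\E H_R(m)^2\le C^2$. These two bounds prove the first claim.

The condition on $R_n$ implies $R_n\to\infty$. Hence $H_{R_n}(m)-H_\infty(m)\to0$ in probability, and in $L^2$ by the fourth moment bound. Therefore
\[
\E(\phi_{R_n}-\phi_\infty)^2\le\sum_m\E\{H_{R_n}(m)-H_\infty(m)\}^2\to0 .
\]
So both the mean and the variance of $\sqrt n\,\mathbb P_n(\phi_{R_n}-\phi_\infty)$ tend to zero. By Theorem \ref{thm:cross}(i), the law of the bounded variable $\phi_\infty$ depends on neither $n$ nor the exposure mechanism. The central limit theorem gives the limit law. Consistency of the sample variance follows from the law of large numbers and $\mathbb P_n(\phi_{R_n}-\phi_\infty)^2=o_p(1)$.
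\end{proof}

\subsection{Constraints}\label{s:test}

\begin{proof}[Proof of Theorem \ref{thm:test}]
For (i), the paths $M^{s,1}$ and $M^{s,2}$ are independent and identically distributed given $U$. If their conditional law is a function of $W$, they are independent given $W$. Conversely, for every Borel set $D$,
\[
\operatorname{cov}\{\one_D(M^{s,1}),\one_D(M^{s,2})\mid W\}
=\operatorname{var}\Big\{\int_Dg_U(m\giv a\oplus s)\dd\bar\mu(m)\Bigm| W\Big\}.
\]
Under independence given $W$ this vanishes. Letting $D$ range over a countable generating algebra shows that each measure $g_U(\cdot\giv a\oplus s)\bar\mu$ is almost surely a function of $W$. The densities are positive, so they determine their conditional densities almost everywhere. The paths $a\oplus s$ display every exposure pattern at every visit, so the conclusion holds for all $g_{U,t}$.

For (ii), Theorem \ref{thm:cross}(i) shows that $(\Delta,\Delta M,\Delta Y)$ is independent of $V$ given $U$. Since $Z$ is a component of $V$ and is independent of $U$, it is independent of this triple.
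\end{proof}

\end{document}
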